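# Stochastic Flow Problems with Aggregate Releases: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the static stochastic ground holding problem, integer numbers of flights are released into a network before its capacities are known. The problem is tractable because its network has a special shape. In this paper, we determine which shapes are tractable. We consider two-stage integer min-cost flow problems in which the first stage chooses the supplies at designated terminals. Any number of explicitly listed scenarios then specify further supplies, arc bounds and costs. We classify every minor-closed class of networks with terminals. If the class excludes a member of each of four explicit families, the problem is polynomially solvable on its 2-connected networks; otherwise it is strongly NP-hard on them. Without 2-connectivity, a fifth kind of obstruction completes the boundary between pseudo-polynomial solvability and strong NP-hardness. The proof rests on a structure theorem: in a 2-connected network without the four obstructions, fixing the supplies at a bounded number of terminals makes the linear programming relaxation exact.

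## 1 Introduction

A traffic manager who plans a ground delay program must decide how many flights to release in each period before the weather is known. Once it is known, the released flights form an ordinary network flow. Each weather scenario is therefore easy by itself. The difficulty is that all scenarios share the same integer releases.

Richetta and Odoni [1] formulated this problem for a single airport. Ball, Hoffman, Odoni and Rifkin [2] gave an aggregate model and proved that its linear programming dual is a network flow problem. They also announced a result of Rifkin extending this property to outerplanar graphs, and listed network effects among the features that future models should capture. This raises a basic question: on which networks can releases be optimized efficiently?

Earlier work gives partial information. Kong, Schaefer and Ahmed [3] give sufficient conditions for a stochastic program to be totally unimodular. Büsing, Koster and Schmitz [4] study a related min-max problem, in which some arcs carry the same flow in all scenarios, and obtain hardness results and algorithms for series-parallel networks. Integrality alone cannot settle the question, since a problem with a fractional relaxation may still be easy.

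On the graph-theoretic side, Robertson and Seymour [5] characterize the 3-connected graphs with no rooted $K_{2,3}$ minor. Aprile et al. [6] decompose the 3-connected graphs with no rooted $K_{2,n}$ minor, in order to solve nearly dual network integer programs with bounded subdeterminants. Like them, we study how cuts with two connected sides divide the terminals. For our problem, however, excluding $K_{2,n}$ is not enough.

This paper makes three contributions. The first is a complexity dichotomy covering every minor-closed class of networks with terminals. The second is the structure theorem behind it, which describes the 2-connected networks that lack four explicit minors. The third is a pseudo-polynomial algorithm for all the tractable classes. These include classes with arbitrarily many nonplanar parts, far outside the scope of the dual network argument.

Section 2 states the model, and Section 3 proves the results. Section 4 gives examples on both sides of the boundary, and Section 5 discusses what remains open.

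## 2 Model Formulation

A *network* is a connected graph $G=(V,E)$ with a set $T\subseteq V$ of *terminals*. Orient the edges arbitrarily, and let $\partial f(v)$ be the net outflow of a flow $f$ at $v$. The first-stage variable $x_t$ is the net amount released at terminal $t$. We put $x_v=0$ for $v\notin T$ and write $x(S)=\sum_{v\in S}x_v$.

Scenario $q$ has integer supplies $b^q$, integer bounds $l^q\le u^q$, and rational costs $c^q$ into which its probability has been absorbed. The number $Q$ of scenarios is part of the input. With integer bounds $l^0,u^0$ and costs $c^0$ on the releases, the stochastic flow problem is

$$(SFP)\qquad \min\; c^0x+\sum_{q=1}^Q c^qf^q \tag{1}$$

$$\partial f^q=x+b^q,\qquad l^q\le f^q\le u^q,\qquad q=1,\dots,Q \tag{2}$$

$$l^0\le x\le u^0,\qquad x\in\mathbb Z^T,\quad f^q\in\mathbb Z^E. \tag{3}$$

Bounds may be negative, so the orientation is immaterial. Shifting $f^q$ by $l^q$ gives an equivalent instance with nonnegative flows. Let $\Lambda$ be the largest absolute value of a bound or supply. *Pseudo-polynomial* means polynomial in the input length and $\Lambda$.

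The model of [2] is the case of a fan. There is one vertex per period and a runway vertex $r$, all terminals, with arcs $t\to t+1$ and $t\to r$. The release $x_t$ is the planned number of arrivals. In a weather scenario, the two kinds of arcs carry airborne holding and landings. One extra scenario accounts for ground holding. In it the runway arcs are closed, $b_t$ is minus the demand in period $t$, $b_r$ is the total demand, and the flow on $t\to t+1$ is minus the number of flights held on the ground.

A *minor* of a network is a network obtained by deleting edges or vertices, contracting edges, and removing vertices from $T$. A contracted edge becomes a terminal if either end was one. These operations correspond to closing an arc, making an arc free, and fixing a release. Minor-closed classes are thus natural units of classification.

## 3 Theoretical Results

For $n\ge3$, the four *obstructions of order $n$* are the following networks.

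- $K_{2,n}$, with its $n$ vertices of degree two as terminals.
- $\Theta_n$: two vertices joined by three paths, each having $n$ internal vertices, which are terminals.
- $K_4^n$: the graph $K_4$ with two disjoint edges each subdivided by $n$ terminals.
- $D_n$: an $n$-cycle in which each edge is replaced by two paths of length two, whose middle vertices are terminals.

Four vertices are *tangled* if each of their three pairings can be realized by two disjoint paths. Throughout, disjoint means vertex-disjoint. A *gadget* is a 2-connected graph with four tangled terminals and a fifth distinguished vertex, its *port*. An *$n$-wreath* consists of $n$ disjoint gadgets and an $n$-cycle on their ports.

**Theorem 3.1** *Let $\mathcal C$ be a minor-closed class of networks.*

*(a) If, for some $n$, the class contains no obstruction of order $n$, then $(SFP)$ is solvable in polynomial time on the 2-connected members of $\mathcal C$. Otherwise it is strongly NP-hard on them.*

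*(b) If, for some $n$, the class contains no obstruction of order $n$ and no $n$-wreath, then $(SFP)$ is solvable in pseudo-polynomial time on $\mathcal C$. Otherwise it is strongly NP-hard on $\mathcal C$.*

A *cross* on a cyclically ordered vertex set is a pair of disjoint paths whose four ends lie in the set and alternate in the order. A vertex set is *circular* if it has a cyclic order with no cross. For example, the vertices on one face of a plane graph form a circular set.

**Theorem 3.2** *For every $n\ge3$ there is $k(n)$ such that, in any 2-connected network with no obstruction of order $n$ as a minor, some set of all but at most $k(n)$ terminals is circular.*

Besides textbook facts about graphs, flows and electrical networks, the structural arguments use two published theorems.

*Two paths theorem* ([5]; see also [7, Theorem 1.3]). Suppose a cyclically ordered set $Y$ has no cross. Then there is a vertex set $U\supseteq Y$ with two properties. First, each component of $G-U$ has at most three neighbors. Second, the graph obtained from $G[U]$ by making each such neighborhood a clique can be drawn in a disc with $Y$ on the boundary in order. We call this graph the *torso*.

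*Labelled minor theorem* [8]. Fix $r$. Any family of graphs with $r$ distinctly labelled vertices has finitely many minimal members under minors that preserve the labels.

### Preliminary lemmas

A *side* is a set $S\subset V$ such that $G[S]$ and $G-S$ are both nonempty and connected. Any two disjoint connected subgraphs extend to a side and its complement.

**Lemma 3.3** *Let $G$ be 2-connected, let $|Y|\ge2$, and let $S$ be a minimal side containing $Y$. Then at least two vertices $y\in Y$ have a neighbor outside $S$ and are such that $S-y$ is a side.*

PROOF: By 2-connectivity, at least two vertices of $S$ have a neighbor outside $S$ and are not cut vertices of $G[S]$. (If $G[S]$ has a cut vertex, take one in each of two end blocks.) Removing such a vertex leaves a side, so by minimality it lies in $Y$. □

**Lemma 3.4** *In a 2-connected graph, a set $Y$ is circular if and only if no four of its vertices are tangled.*

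PROOF: Four tangled vertices give a cross in every cyclic order. Conversely, suppose there are none and $|Y|\ge4$. Any edge of a 2-connected graph with at least four vertices can be either deleted or contracted so as to preserve 2-connectivity. Doing this to edges with an end outside $Y$ yields a 2-connected minor with vertex set $Y$.

This graph has no $K_4$ or $K_{2,3}$ minor, since each has four tangled vertices. It is therefore outerplanar and has a Hamiltonian cycle. Order $Y$ along that cycle. The cycle realizes two pairings of any four vertices, and a cross would realize the third. □

**Lemma 3.5** *In a 2-connected network with no $K_{2,n}$ minor, among any $nr$ terminals some $r$ lie on a common cycle.*

PROOF: Choose an edge $ss'$ and an acyclic orientation with unique source $s$ and unique sink $s'$. Order the terminals by reachability. Given an antichain of size $n$, its strict predecessors and its strict successors form disjoint connected sets, each adjacent to every member. This is a $K_{2,n}$ minor. Hence Dilworth's theorem gives a chain of size $r$. It lies on a directed $s$–$s'$ path, and so on a cycle. □

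The next lemma is the form of the dual network argument of [2] that we need.

**Lemma 3.6** *If $T$ is circular and the linear relaxation of $(SFP)$ is feasible, then the relaxation has an integer optimum. This remains true if each $x_t$ has a convex piecewise linear cost with integer breakpoints.*

PROOF: Take an optimum $(x^*,f^*)$ and confine each $x_t$ to $[\lfloor x_t^*\rfloor,\lceil x_t^*\rceil]$. In each scenario take optimal node potentials for the supplies $x^*+b^q$. Fix every arc of nonzero reduced cost at the bound required by complementary slackness. The reduced region contains $(x^*,f^*)$, and on it the objective is an affine function of $x$.

By Hoffman's theorem, $x$ extends to a flow in scenario $q$ exactly when $x(V)+b^q(V)=0$ and, for the reduced bounds,
$$x(S)+b^q(S)\le u^q(\delta^+S)-l^q(\delta^-S)\qquad\text{for all }S.$$
Only sides are needed here. The inequality for $S$ is the sum of those for its components. For connected $S$, given the balance equation, it is the sum of those for the complements of the components of $G-S$.

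Since there is no cross, every side meets $T$ in a cyclic interval. In terms of the partial sums of $x$, all constraints are therefore difference constraints with integer right-hand sides. So there is an integer optimal $x$, and it extends to integer flows. □

### The algorithms

We prove Theorem 3.1 first, assuming Theorem 3.2.

PROOF OF THEOREM 3.1, TRACTABLE CASES: For (a), enumerate sets $Z$ of at most $k(n)$ terminals until $T\setminus Z$ is circular. This can be tested using Lemma 3.4 and a two disjoint paths algorithm. By Lemma 3.6, requiring only $x_Z$ to be integer does not change the optimal value. Lenstra's algorithm [9] solves a mixed-integer program with a fixed number of integer variables in polynomial time. A fully integer optimum is then found by bisecting the bounds of one variable at a time.

For (b), let $B$ be a block of $G$ and $v$ a vertex of $B$. The *branch* at $v$ is the component of $G-E(B)$ containing $v$. Call $v$ *active* in $B$ if its branch contains a terminal. Call $v$ *heavy* in $B$ if its branch contains a block $B'$ with four tangled active vertices, none of which is the vertex of $B'$ nearest to $B$.

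A block with its active vertices as terminals is a minor of $G$. So all but $k(n)$ of those vertices form a circular set. The branch at a heavy vertex $v$ has a gadget with port $v$ as a minor. By Lemma 3.5, $n^2$ heavy vertices in one block would give an $n$-wreath. Each block therefore has a set $Z_B$ of at most $k(n)+n^2$ active vertices which contains the heavy ones and leaves a circular set of active vertices. It can be found as in (a).

Root the block tree at a vertex. Let $G_v$ consist of $v$ and everything below it. For a block $B$ with top vertex $p$, let $G_B$ be the union of $B$ and the graphs $G_v$ for $v\in B-p$. Define two tables, for integers $|\xi|\le|V|\Lambda$.

- $F_v(\xi)$ is the least cost within $G_v$, subject to $x(G_v)=\xi$ and to conservation except at $v$.
- $F_B(\xi)$ is the least cost within $G_B$, omitting $x_p$, subject to $x(G_B-p)=\xi$ and to conservation except at $p$.

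The table $F_v$ is the infimal convolution of the cost of $x_v$ with the tables of the blocks directly below $v$. To compute $F_B(\xi)$, note that each $v\in B-p$ feeds exactly $\xi_v+b^q(G_v)$ into $B$ in scenario $q$, at cost $F_v(\xi_v)$, where $\xi_v=x(G_v)$. If $v$ is not active, then $\xi_v=0$. The supply at $p$ is fixed by $\xi$.

We claim that $F_v$ is a convex sequence whenever $v\in B-p$ is not heavy. In each block $B'$ below $v$, the active vertices other than the top form a circular set, by Lemma 3.4. By induction their tables are convex. Lemma 3.6 then shows that, for integer $\xi$, the value $F_{B'}(\xi)$ is that of a linear program with $\xi$ in the right-hand side. Hence $F_{B'}$ is convex. Infimal convolution preserves convexity of sequences, which proves the claim.

For an arbitrary block, enumerate $\xi$ and the values $\xi_v$ for $v\in Z_B-p$. The remaining variables have convex costs and belong to a circular set. By Lemma 3.6, each choice requires one linear program. The number and the size of these programs are pseudo-polynomial. The answer is the root table at $\xi=-b^q(V)$, which must be independent of $q$ if the instance is feasible. □

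### The hard cases

PROOF OF THEOREM 3.1, HARD CASES: By the labelled minor theorem there are finitely many minimal gadgets. The pigeonhole principle and closure under minors now show that $\mathcal C$ contains, for every $n$, the obstruction of one fixed kind or, in (b), the $n$-wreath made of one fixed gadget.

Take $b^q=0$ and $|x_t|\le3$, so that $x(V)=0$. A scenario can impose $\alpha\le x(S)\le\beta$ for any side $S$, and nothing more. To do so, give one edge leaving $S$ the bounds $[\alpha,\beta]$, close the other edges of the cut, and give all remaining edges the bounds $\pm3|T|$.

We reduce from independent set in a graph on $\{1,\dots,m\}$, $m\ge3$. It suffices to define linear functions $a_i$ of $x$ whose feasible values are exactly those with $a_i\in\{0,1\}$ and $a_i+a_j\le1$ for each edge $ij$. The objective is $-\sum a_i$. Each expression constrained below has the form $x(S)$ for a side $S$.

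*The network $K_{2,m+1}$.* Let $a_i=x_i$ and impose the constraints directly. The last terminal balances the total.

*The network $\Theta_{m+1}$.* Let $a_i,y_i,z_i$ be the partial sums along the three paths, starting from the same end. Force the three totals to be zero. Impose $0\le a_i\le1$ and $a_i+z_i=y_i+z_i=0$ for all $i$, and $a_i+y_j\le1$ for edges $ij$.

*The network $K_4^{m+1}$.* Let $a_i,y_i$ be the partial sums along the two subdivided edges, and force both totals to be zero. A prefix of the first path together with a prefix or a suffix of the second is a side. Impose $0\le a_i\le1$ and $a_i-y_i=0$ for all $i$, and $a_i+y_j\le1$ for edges $ij$.

*The network $D_m$.* Force the supplies of the $i$th pair of terminals to sum to zero, and call them $a_i$ and $-a_i$. Impose $0\le a_i\le1$. The first terminals of pairs $i$ and $j$, with everything between those pairs, form a side of total $a_i+a_j$.

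*Wreaths.* We first show that a gadget can force its total supply $\xi$ to be even. Let its terminals be $t_0,\dots,t_3$ and its port $p$. For $i=1,2,3$ choose a side $S_i$ of the gadget whose terminals are exactly $t_0,t_i$. We claim that the number $\varepsilon$ of these sides containing $p$ can be made even.

If not, then whether $p\in S_i$ depends only on $i$. Since $\varepsilon\in\{1,3\}$, the port accompanies one fixed terminal in every two-against-two division. Call that terminal $t_0$. Apply Lemma 3.3 to $\{t_0,t_1,p\}$, using a minimal side within $S_1$. The port cannot be removed, so $t_0$ can. The complement of the resulting side contains $t_0,t_2,t_3$ but neither $t_1$ nor $p$. Applying the lemma there, we can remove $t_2$ or $t_3$. This separates $p$ from $t_0$ in a two-against-two division, a contradiction.

Attach the rest of the wreath, whose total supply is $-\xi$, to the port. Impose $x(S_i)=0$ for $i=1,2,3$. The sum of these equations is $2x_{t_0}=(\varepsilon-1)\xi=\pm\xi$. They have an integer solution exactly when $\xi$ is even, and it respects our bounds when $|\xi|\le2$.

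Now use $2m+1$ gadgets, and let $y_i$ be the total supply of the first $i$. Impose $0\le y_{2i-1}\le1$ and $-1\le y_{2i}\le0$, and force gadget $2i$ to have even supply. Then $a_i:=y_{2i-1}=-y_{2i}$. Finally, $a_i+a_j=y_{2i-1}-y_{2j}$ is the supply of a cyclic interval of gadgets, which is a side.

All these instances have polynomial size and polynomially bounded numbers. □

### Cycles through the terminals

It remains to prove Theorem 3.2. From now on $(G,T)$ is 2-connected and has no obstruction of order $n$ as a minor. For a cycle $C$, a *$C$-path* is a path with at least one edge that meets $C$ exactly in its two ends. In this part, an *arc* of $C$ means a subpath of $C$.

**Lemma 3.7** *Let $e$ be an edge of a cycle $C$. There do not exist $n^2$ disjoint connected subgraphs of $G-V(C)$, each containing a terminal and having two neighbors with a terminal strictly between them on $C-e$.*

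PROOF: Each subgraph defines an interval of $C-e$. Either $n$ of the intervals share an edge $e'$, or $n$ are edge-disjoint. In the first case the two components of $C-e-e'$ are the hubs of a $K_{2,n}$ minor. In the second case we obtain $D_n$. □

**Lemma 3.8** *There do not exist a cycle $C$, disjoint arcs $I_j$ of $C$ whose ends are terminals, and disjoint connected subgraphs $E_j$ of $G-V(C)$, for $j=1,\dots,2n^5$, such that each $E_j$*

- *contains a terminal,*
- *has two distinct neighbors in $I_j$, and*
- *is joined to $C-I_j$ by a path avoiding $I_j$.*

PROOF: Contract $E_j$ to a terminal $t_j$, and choose an edge $e$ of $C$ outside the arcs. The component of $G-V(C)$ containing $t_j$ has a neighbor $z$ outside $I_j$. It also has a neighbor in $I_j$ other than the end facing $z$ on $C-e$. By Lemma 3.7 there are fewer than $n^2$ such components. So one of them contains $2n^3$ of the $t_j$.

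Take a minimal tree in it containing these. If the tree has $n$ leaves, then its interior and $C$ are the hubs of a $K_{2,n}$ minor. Otherwise one of its paths contains $2n^2$ of the $t_j$. Divide that path into $n^2$ disjoint subpaths containing two each. These contradict Lemma 3.7. □

**Lemma 3.9** *Some cycle misses fewer than $n^4$ terminals.*

PROOF: Let $C$ contain as many terminals as possible. If a $C$-path has $r$ internal terminals, then both arcs between its ends have at least $r$. Hence $r<n$, or we obtain $\Theta_n$.

If $C$ misses $n^4$ terminals, Lemma 3.5 puts $n^3$ of them on a cycle $C'$. If $C'$ meets $C$ in at most one vertex, 2-connectivity gives a $C$-path containing at least half of them, which is impossible. Otherwise $C'$ contains at least $n^2$ internally disjoint $C$-paths with internal terminals, contrary to Lemma 3.7. □

If $C$ contains all terminals, a *segment* is a closed arc between consecutive terminals. The *jumps* of a cross are the $C$-paths contained in it. The next lemma confines the jumps to a few segments. The cylindrical structure in its proof is that of vital linkages of order two, due to Mayhew, Whittle and van Zwam [10]; we derive the part we use.

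**Lemma 3.10** *For every $g$ there is $M=M(n,g)$ with the following property. Let $C$ contain all terminals, and let $J$ be a subgraph consisting of a forest $F$ and at most $g$ further edges. Suppose that, for each $C$-path in $F$, both arcs between its ends have an internal terminal. Then any cross on $T$ in $C\cup J$ can be replaced by one in $C\cup J$, with the same ends, such that at most $M$ segments contain an end of a jump.*

PROOF: Choose the cross $P,P'$ with as few jumps as possible. Call the components of $(P\cup P')\cap C$ *runs*, and the arcs of $C$ between consecutive runs *rungs*. Every rung joins $P$ to $P'$, since otherwise it would shortcut a jump. Fewer than $n$ rungs have an internal terminal, or $P$ and $P'$ would be the hubs of a $K_{2,n}$ minor.

Call a run *marked* if it contains a terminal. A segment containing an end of a jump is incident with the first or last terminal of some run or rung interior. So it suffices to bound the number of marked runs. Put $L=4n^5(g+15)$, and suppose there are more than $4nL+2$ of them. We regard $C\cup P\cup P'$ as a graph whose vertices are the ends of runs.

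*A drawing on a cylinder.* We claim that every nonempty set of rungs has a member whose end on $P$ is first or last among the ends of the set, and whose end on $P'$ is also first or last.

Suppose not. Reroute $P$ through two rungs of the set that are first and last on $P$, and through the part of $P'$ between them. Reroute $P'$ symmetrically. The new paths are disjoint. They omit four nontrivial subpaths, whose ends are the ends of the four rungs. By minimality none of these subpaths contains a jump, so each is a run. The four runs and four rungs then make up all of $C$, contrary to the number of runs.

Remove such extreme rungs one at a time. This gives nested subpaths $P_1\supseteq P_2\supseteq\cdots$ of $P$ and $P_1'\supseteq P_2'\supseteq\cdots$ of $P'$, spanned by the remaining rungs, such that the $h$th rung joins an end of $P_h$ to an end of $P_h'$. Delete the two ends of the last rung. What remains of $P$ and $P'$ is four *rails*, some possibly empty.

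Draw the rails vertically on a cylinder, alternating between $P$ and $P'$, and draw the $h$th rung at height $h$. A vertex may occupy an interval of heights. The drawing has no crossings. Moreover, if a rail vertex $v$ is an end of $P_h$ or $P_h'$, then the at most four ends of these two paths separate the part of its rail above $v$ from the part below.

Some rail contains $nL$ marked runs. Take $n$ disjoint subpaths of it, each beginning and ending with a whole run and containing $L$ marked runs. If all of them had rungs to both neighboring rails, we would obtain $K_{2,n}$. So one of them, $R$, has all its drawn rungs on one side. By symmetry, assume $R\subseteq P$.

*The cycle follows $R$.* The vertices of $R$ divide $C$ into $|V(R)|$ arcs, which we call *ears*. Each ear is a run of $R$, or begins and ends with a rung. At most two ears contain a deleted vertex; call them *exceptional*. The drawing gives two facts about the other ears.

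- No two have four distinct ends that alternate along $R$.
- For each vertex $v$ of $R$, at most three have $v$ strictly between their ends.

Consider a nonexceptional ear whose ends are neither consecutive on $R$ nor the two ends of $R$. The rest of $C$ visits vertices of $R$ both inside and outside its span. So some ear alternates with it, and that ear is exceptional. Thus the span contains in its interior one of the at most four ends of exceptional ears. There are at most 12 such ears.

Allowing for the exceptional ears and for one ear joining the ends of $R$, all but 15 ears join consecutive vertices of $R$. Hence all but 14 edges of $R$ have an ear with the same ends.

*The contradiction.* At most $g$ jumps are not contained in $F$. So $R$ has a subpath with $4n^5$ marked runs in which every jump lies in $F$ and has an ear with the same ends. By hypothesis, each such ear has an internal terminal. It also meets $P'$.

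In this subpath choose $2n^5$ disjoint paths $I_j$, each joining terminals in two different runs. Reroute $C$ along the jumps in these paths, and let $E_j$ be the interior of one ear replaced within $I_j$. The path $P'$ avoids $I_j$ and meets $E_j$. It also meets the new cycle, in the ear of a jump between two of the chosen paths. This contradicts Lemma 3.8. □

### Proof of the structure theorem

PROOF OF THEOREM 3.2: By Lemma 3.9, after removing fewer than $n^4$ vertices from $T$, we may assume that a cycle contains $T$. This fixes a cyclic order on $T$. Put $N=n+2n^5$.

Consider the graphs with $N$ disjoint labelled quadruples, each carrying two disjoint paths with a prescribed pairing. By the labelled minor theorem, the minimal ones have at most $g=g(N)$ edges. Put $M=M(n,g)$ and $d=(MN+1)(n+2)$.

Repeatedly choose a cross on the remaining terminals, and set aside all terminals within $d$ positions of its ends in the order on $T$. If this stops in fewer than $N$ rounds, the remaining terminals are circular, and the theorem holds with $k(n)=n^4+4N(2d+1)$.

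Otherwise we obtain quadruples $X_1,\dots,X_N$, each carrying a cross, with members of different quadruples more than $d$ positions apart. We derive a contradiction. The vertices set aside are still terminals in what follows.

**Step 1. Separating the quadruples by long paths.** By the choice of $g$, there are crosses on all the $X_i$ in a subgraph $J$ made of a forest $F$ and at most $g$ further edges. Here $F$ consists of spanning trees of the branch sets of a minimal minor.

Among the cycles through $T$ in the given order, choose $C$ with the fewest edges outside $F$. The hypothesis of Lemma 3.10 holds. Indeed, each arc between the ends of a $C$-path in $F$ has an edge outside $F$. If it had no internal terminal, replacing it by that path would improve $C$.

Apply the lemma to each quadruple, and replace $G$ by the union of $C$ and the $N$ resulting crosses. This graph is 2-connected, and at most $MN$ segments contain a vertex of degree greater than two.

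Whenever two cyclically consecutive members of $\bigcup X_i$ belong to different quadruples, choose a *thread* strictly between them. A thread is an arc whose vertices all have degree two, whose ends are terminals, and which has $n$ internal terminals. The value of $d$ permits this, and there are at least $N$ threads.

The closed arcs between consecutive threads are called *sectors*. They are disjoint, and each contains members of exactly one quadruple. Let $Y$ be the set of all vertices on threads. All cyclic orders below are taken from $C$.

**Step 2. An electrical argument.** Let $e$ be a thread with ends $s,s'$, and let $G_e$ be $G$ without the interior of $e$. Given positive conductances on $G_e$, let $\phi$ be the potential with $\phi(s)=0$ and $\phi(s')=1$ that is harmonic elsewhere. The following facts hold.

(i) Every other vertex has $0<\phi<1$. For $0<\lambda<1$, the sets $S_0=\{\phi<\lambda\}$ and $S_1=\{\phi>\lambda\}$ are connected. This follows from the maximum principle and 2-connectivity.

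(ii) If $u\ne v$ and $\phi(u)=\phi(v)=\lambda$, there are disjoint paths $L_u,L_v$ at level $\lambda$, starting at $u,v$, whose last vertices have neighbors in both $S_0$ and $S_1$. To see this, take disjoint paths from $\{u,v\}$ to $\{s,s'\}$ and stop each just before it first leaves the level. A harmonic vertex with a neighbor at another level has both a higher and a lower neighbor.

(iii) If a cross has its ends on $C$ outside $e$, then two of its ends have equal potential for some conductances.

To prove (iii), order the vertices of $C\cap G_e$ from $s$ to $s'$, and contract the interior of $e$ to a vertex $o$. Extend the cross to a side and its complement. Whichever contains $o$, we get ends $v_1<v_2<v_3$ and a side containing $o,v_2$ but not $v_1,v_3$. Take a minimal such side. By Lemma 3.3, it contains exactly one of the two neighbors $s,s'$ of $o$. Thus, for $(u,v)=(v_1,v_2)$ or $(v_2,v_3)$, the graph $G_e$ has disjoint paths $s$–$v$ and $u$–$s'$. Along $C$ it also has disjoint paths $s$–$u$ and $v$–$s'$.

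Give one of these pairs of paths conductance $\kappa$, and all other edges conductance 1. The energy is at most $|E|$. So, as $\kappa\to\infty$, the potential tends to 0 on the path from $s$ and to 1 on the other. Hence $\phi(u)-\phi(v)$ takes both signs, and (iii) follows by continuity.

**Step 3. There is no cross on $Y$.** Suppose there is one. Choose a thread $e$ containing none of its ends, and apply (iii) to get $u,v\in Y$ at a common level $\lambda$. On each other thread, together with its two outside neighbors, $\phi$ is constant or strictly monotone.

If $\phi$ is constant on a thread $e'$, apply (ii) to the ends of $e'$. The two level paths avoid the interior of $e'$. Together with the corresponding sets $S_0,S_1$ and the threads $e,e'$, they form a $K_4^n$ minor.

Otherwise $u$ and $v$ lie on different threads $e',e''$. Removing these threads from $S_0$ and $S_1$ removes only pendant paths. The two remaining connected sets are joined by $e,e',e''$, which gives $\Theta_n$.

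Call a terminal $t\in\bigcup X_i$ *loose* if there is a cross on $Y\cup\{t\}$. By Step 3, $t$ is an end of any such cross.

**Step 4. Fewer than $n$ quadruples have no loose terminal.** Let $X_i$ have none. Using any thread $e$, Step 2 gives $u<v$ in $X_i$ and subgraphs $S_0,S_1,L_u,L_v$.

The terminals $u,v$ lie in the same sector. Otherwise some $y\in Y$ has $u<y<v$. Extend $S_0\cup L_v$ and $S_1\cup L_u$ to complementary sides of $G_e$. If $y$ is in the first, paths $s$–$y$ and $u$–$s'$ show that $u$ is loose. If $y$ is in the second, paths $s$–$v$ and $y$–$s'$ show that $v$ is loose.

Join the last vertices of $L_u,L_v$ by one path through $S_0$ and one through $S_1$. Let $\Delta$ be the resulting cycle together with $L_u,L_v$. For $h=0,1$, take a shortest path within $S_h$ from $\Delta$ to $Y$, and call its first vertex $p_h$. Then $\Delta-\{p_0,p_1\}$ has two components, one containing $u$ and the other $v$. Each is adjacent to both $p_0$ and $p_1$.

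Suppose there are three disjoint $\Delta$–$Y$ paths. By the augmenting form of Menger's theorem, we may take them to start at $p_0,p_1,p_2$ for some $p_2$, and to meet $\Delta$ nowhere else. Let their last vertices be $y_0,y_1,y_2$. By symmetry, assume $p_2$ is in the component of $u$.

Then $u$ can be joined to $y_2$ disjointly from a $y_0$–$y_1$ path. Likewise $v$ can be joined to $y_0$ disjointly from a $y_1$–$y_2$ path, and to $y_1$ disjointly from a $y_0$–$y_2$ path. Since $u,v$ lie in the same sector, one of these three pairs of paths is a cross. This contradicts the choice of $X_i$.

Hence two vertices $z_0,z_1$ meet all $\Delta$–$Y$ paths. They lie one on each of our two shortest paths, so neither is $u$. Both halves of the sector lead from $u$ to $Y$, so $z_0,z_1$ lie in the sector, on opposite sides of $u$. Let $A_i$ be the union of the components of $G-\{z_0,z_1\}$ that avoid $Y$. Using only $A_i\cup\{z_0,z_1\}$, we can contract $\Delta$ and the initial parts of the two paths to two $z_0$–$z_1$ paths of length two, with middle terminals $u$ and $v$.

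The set $A_i$ meets $C$ only between $z_0$ and $z_1$ in its sector. Each of its components is adjacent to that sector, and so stays connected to $Y$ when two vertices of another sector are deleted. The sets $A_i$ of different quadruples are therefore disjoint. Any $n$ of them, with the rest of $C$, give $D_n$.

**Step 5. Fewer than $2n^5$ sectors contain a loose terminal.** By Step 3, the two paths theorem applies to $Y$. Choose $U$ minimal, and let $H$ be the drawn torso. A path of $G$ starting in $U$ *projects* to a path of $H$ by listing its vertices in $U$. Disjoint paths have disjoint projections.

The graph $H$ is 2-connected, and its outer cycle $O$ contains the threads in order. Let $O_j$ be the arc of $O$ corresponding to the sector $C_j$. We repeatedly use the fact that two paths of $H$ whose ends alternate on $O$ must meet.

No triangle of $H$ has vertices inside it, since they could be removed from $U$. Say that a component of $G-U$ *serves* an edge of some $O_j$ if it is adjacent to both ends of that edge. No component serves two such edges. Otherwise their common end would be a vertex outside $Y$, of degree two in a triangle of $H$, and it too could be removed from $U$.

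We can thus lift $O$ to a cycle $C^*$ of $G$. We keep the threads, and replace each edge of each $O_j$ by the same edge of $G$ or by a path through a component serving it. These choices can be made independently. Let $I_j$ be the lift of $O_j$.

Suppose $C_j$ contains a loose terminal $t_j$. Its cross consists of a path $W_j$ from some $z\in Y$ to $t_j$, and a path $B_j$ with ends in $Y$. We claim that $I_j$ can be chosen to avoid $W_j$.

The projection of $B_j$ prevents $W_j$ from containing any vertex of $O_j$. So if $W_j$ enters a component serving an edge $ab$ of $O_j$, it enters from the third neighbor $w$ and ends in that component. This happens for at most one edge $ab$.

In that case the projection of $W_j$ can be extended to either $a$ or $b$, so the projection of $B_j$ contains both. Its subpath between them must be the edge $ab$. Otherwise that subpath and $ab$ would form a cycle enclosing the triangular face $abw$. This cycle would separate $w$ from $z$ while avoiding the projection of $W_j$, which is impossible. We may therefore lift $ab$ along $B_j$, and the claim follows.

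Next, for $h\ne j$, the projection of $C_h$ prevents $C_j$ from containing a vertex of $O_h$. Then $C_j$ cannot pass through a component serving $O_h$ either. So $C_j$ meets $C^*$ only in $I_j$, and $t_j\notin C^*$.

Let $E_j$ be the component of $C_j-V(C^*)$ containing $t_j$. These subgraphs are disjoint. Each has two distinct neighbors in $I_j$, and $W_j$ joins it to $C^*-I_j$ while avoiding $I_j$. Lemma 3.8 completes Step 5.

Different quadruples lie in different sectors. Steps 4 and 5 therefore give $N<n+2n^5$, a contradiction. □

## 4 Examples

Consider first a corridor of capacitated queues in series, expanded over $m$ periods. Its network is a grid with one row per queue and a runway vertex adjacent to the last row. If flights are released only into the first queue, all terminals lie on the outer face, and Lemma 3.6 applies. Any fixed number of further terminals can be handled in polynomial time, as in the proof of Theorem 3.1(a).

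Now take two queues and allow releases into both in every period. Contracting the first row and deleting the holding arcs of the second gives $K_{2,m}$. Sides of a minor extend to sides of the network, so our reduction applies. With general scenario data, $(SFP)$ is already strongly NP-hard on these two-row networks.

Next let every vertex be a terminal, and let every block have at most $r$ vertices, for a fixed $r\ge5$. Such a network may contain arbitrarily many disjoint copies of $K_5$, so no bounded set of terminals accounts for its crosses. Nevertheless, Theorem 3.1(b) gives a pseudo-polynomial algorithm.

The last example shows how narrow the boundary is. If every block is outerplanar or is $K_4$, there is no obstruction and no gadget, so the problem is solvable in pseudo-polynomial time. If we also allow $K_4$ with one edge subdivided once as a block, we obtain wreaths of every order, and the problem becomes strongly NP-hard.

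## 5 Conclusion

The dual network structure of the ground holding model comes from a cyclic order of the release points in which every cut with connected sides is an interval. Unless P = NP, this mechanism underlies every tractable minor-closed class of the stochastic flow problem. In such a class, each block has such an order apart from a bounded number of vertices, and the blocks can be combined by dynamic programming.

Several issues remain.

- For networks with cut vertices, our algorithm is pseudo-polynomial. This is natural when flows count aircraft, but we have not classified the complexity for numbers written in binary.
- The reductions use an unbounded number of scenarios with freely chosen bounds. Fixing the number of scenarios, or restricting how they differ, may move the boundary.
- The bound $k(n)$ is not explicit, because it relies on the labelled minor theorem.
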